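# Range and Accuracy of Wilks' Theorem for Network Moments

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Matsushita and Otsu showed that a modified jackknife empirical likelihood statistic for a subgraph moment has a chi-squared limit in certain sparse networks. This article determines when that limit holds and bounds its error. We consider one fixed subgraph of any shape, and classes of uniformly bounded graphons whose normalized subgraph moment is bounded away from zero. Let $n$ be the number of vertices, $\rho$ the sparsity level, and $N$ the order of the expected count of the rarest part of the subgraph. The approximation is valid uniformly over every such class, degenerate graphons included, if and only if $N\to\infty$ and $\rho\to0$. Its Kolmogorov error is $O(N^{-1/2}+\rho)$. For nondegenerate graphons and polynomially decaying $\rho$, the error is $O(1/n)$ once $N\ge n^{3/2}$, without a Cramér condition, randomization, or Edgeworth correction. For edges and triangles the order of this threshold is optimal. In the sparse nondegenerate case, a randomized statistic attains $O(1/n+1/N)$ whenever $N\to\infty$.

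**KEYWORDS:** Coverage accuracy; Empirical likelihood; Jackknife; Sparse graphons

## 1. Introduction

Frequencies of small subgraphs are basic summaries of a network, and they underlie the method of moments of Bickel, Chen, and Levina (2011). Their sampling error comes both from the latent positions of the vertices and from the edges given those positions. The balance between the two depends on the subgraph, the sparsity level, and the unknown graphon. An inference method should therefore be accurate whichever source dominates.

Building on the jackknife empirical likelihood (JEL) of Jing, Yuan, and Zhou (2009), Matsushita and Otsu (2024) proposed a modified JEL statistic that removes the bias of Efron and Stein (1981). Their Theorem 2 states that, as $\rho\to0$, the statistic converges to $\chi_1^2$ for acyclic subgraphs if $n\rho$ has a positive or infinite limit, and for cyclic subgraphs if $n\rho\to\infty$. It concerns a fixed graphon and gives no rate.

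We strengthen this theorem in two ways, for the same statistic and for bounded graphons whose normalized subgraph moment is bounded below. First, we find the exact range in which Wilks' theorem holds uniformly over graphons, for every subgraph. For trees this range includes networks whose average degree tends to zero. Second, we bound the error, and show that the skewness term that governs one-sided normal approximation drops out. For nondegenerate graphons, trees and triangles then attain the error $O(1/n)$, familiar from independent data, whenever $n^{-1/2}\le\rho\le n^{-\epsilon}$. We also give lower bounds and a limit theorem for unbounded graphons.

Several results on normal approximation are closely related. The threshold $N\to\infty$ goes back to Ruciński (1988) for Erdős–Rényi graphs, where Privault and Serafin (2020) obtained Kolmogorov bounds. Liu and Privault (2024) gave bounds for a class of subgraphs in random-connection models. Chatterjee et al. (2025) proved asymptotic normality for every subgraph and a fixed bounded graphon when $N\to\infty$ and $\rho\to0$, without rates. These results standardize by the true variance. Le Minh (2026) established uniform studentized inference for row-column exchangeable arrays, under a kurtosis bound that sparse edge indicators violate. In dense degenerate models the limit can be non-Gaussian (Bhattacharya, Chatterjee, and Janson 2023).

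The closest higher-order results are the Edgeworth expansions of Zhang and Xia (2022) and their two-sample extension by Shao et al. (2022). For a nondegenerate graphon and a subgraph with $p$ vertices, their remainders are, up to logarithms, $(n\rho)^{-1}$ in the acyclic case and $(n\rho^{p/2})^{-1}$ in the cyclic case. They also cover one-sided inference, which we do not. For two-sided inference with $\rho\le n^{-\epsilon}$, our bound divides these remainders by at least $\sqrt n$, until the floor $1/n$ is reached.

Our proofs use several known ideas. Cancellation of odd terms is classical for empirical likelihood (DiCiccio, Hall, and Romano 1991). Smoothing by edge noise is due to Zhang and Xia (2022). At low frequencies we use Stein's method in the manner of Tikhomirov (1980) and Rinott and Rotar (2003). At high frequencies we isolate a linear part and expand the rest, as in Bickel, Götze, and van Zwet (1986) and Berkowitz (2018), using coefficient bounds of the type in Kim and Vu (2000). What is new is a set of estimates that holds uniformly over degeneracy and sparsity and applies to the likelihood statistic itself.

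Section 2 defines the statistic and presents the results. Section 3 applies them to common subgraphs and to specification testing, and Section 4 concludes. The Appendix contains all proofs.

## 2. Empirical Likelihood

Let $A$ be the adjacency matrix of an undirected graph on $n$ vertices. Fix a graph $R$ with $p$ vertices, $|R|\ge1$ edges, and no isolated vertices, and let $n\ge2p$. For a set $I$ of $p$ vertices, let $Y_I$ be the fraction of the copies of $R$ on $I$ that are present in the observed graph. "Present" may mean either induced or contained, and all results cover both choices. Define
$$\hat\theta=\binom np^{-1}\sum_IY_I,\qquad\theta=\mathbb E\hat\theta .$$
Thus $\theta$ is the moment $P(R)$ or $Q(R)$ of Matsushita and Otsu (2024).

Let $\hat\theta_{-J}$ be the estimator after deleting the vertices in $J$. Put
$$V_i=n\hat\theta-(n-1)\hat\theta_{-\{i\}},\qquad M_U=\sum_{J\subseteq U}(-1)^{|J|}(n-|J|)\hat\theta_{-J},$$
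$$\hat\Gamma^2=\sum_i(V_i-\hat\theta)^2,\qquad\tilde\Gamma^2=\hat\Gamma^2-\sum_{2\le|U|\le p}(-1)^{|U|}M_U^2 .$$
(The last coefficient of $M_U$ is printed as $n-p$ in their article. We read it as $n-|U|$, following the preceding terms.) The modified JEL statistic is
$$\ell_m(\theta)=2\sup_\lambda\sum_{i=1}^n\log\Big[1+\lambda\big\{V_i-\hat\theta+\hat\Gamma\tilde\Gamma^{-1}(\hat\theta-\theta)\big\}\Big],\tag{1}$$
and its signed root is $r=\operatorname{sgn}(\hat\theta-\theta)\ell_m(\theta)^{1/2}$. We set $\ell_m=r=\infty$ if $\tilde\Gamma^2\le0$ or $\hat\Gamma=0$. The error of a statistic $\ell$, evaluated at the true $\theta$, is
$$\mathcal D(\ell)=\sup_x\big|\mathbb P\{\ell\le x\}-\mathbb P\{\chi_1^2\le x\}\big| .$$
It bounds the coverage error of the associated confidence set at every level.

### 2.1. Error of the Chi-Squared Approximation

**Assumption A.** The data are generated by
$$A_{ij}=\mathbb I\{\xi_{ij}\le\rho\,w(\xi_i,\xi_j)\wedge1\},\qquad i<j,\tag{2}$$
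where the $\xi_i$ and $\xi_{ij}$ are independent $U(0,1)$ variables, $\rho\in(0,1]$, and $w$ is symmetric and measurable. For a constant $K\ge1$, we have $0\le w\le K$ and $\theta\ge\rho^{|R|}/K$.

Both $\rho$ and $w$ may vary with $n$. A fixed, positive, bounded $w$ with $\rho\to0$ satisfies the assumption for some $K$ and all large $n$.

For a graph $H$ with $v(H)$ vertices and $|H|$ edges, let $\mu(H)=n^{v(H)}\rho^{|H|}$. Define
$$N=\min_{H\subseteq R,\ |H|\ge1}\mu(H),\qquad\tau^2=\frac{\mathbb V(\hat\theta)}{\theta^2},\qquad\zeta=\frac{\mathbb V(\mathbb E[Y_{\{1,\dots,p\}}\mid\xi_1])}{\theta^2}.$$
Note that $n^2\rho^{|R|}\le N\le n^2\rho$. We call a sequence of models *nondegenerate* if $\zeta$ is bounded away from zero. The next proposition is a uniform version of known variance calculations (see Chatterjee et al. 2025, Lemma 3.1).

**Proposition 1.** There are $c,C,\rho_0>0$, depending only on $R$ and $K$, such that under Assumption A with $\rho\le\rho_0$,
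$$c\,(\zeta/n+1/N)\le\tau^2\le C\,(\zeta/n+1/N).$$

Our main result is the following.

**Theorem 1.** Let Assumption A hold. For every integer $k\ge1$ there is $C=C(R,K,k)$ such that
$$\mathcal D(\ell_m)\le C\left\{\frac1{(n\tau)^2}+\frac1{N\tau}+\Big(\frac N{n^2}\Big)^k\right\}.\tag{3}$$
In particular:

(i) $\mathcal D(\ell_m)\le C(N^{-1/2}+\rho)$, with $C$ depending only on $R$ and $K$.

(ii) If the models are nondegenerate and $\rho\le n^{-\epsilon}$ for a fixed $\epsilon>0$, then
$$\mathcal D(\ell_m)=O\big(n^{-1}+\min\{N^{-1/2},\ \sqrt n/N\}\big).$$

**Remark 1 (The three terms).** The first term in (3) plays the role of $1/n$ for independent data. The second reflects the discreteness of the edges. The third allows for discreteness in the latent part, as in block models, which edge noise smooths out as the network becomes sparse.

### 2.2. Lower Bounds

**Theorem 2.** Consider sequences of models satisfying Assumption A with a fixed $K$.

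(i) If $\ell_m(\theta)\xrightarrow{d}\chi^2_1$, then $N\to\infty$.

(ii) Let $K\ge2^{p^2}$. Then $\sup_w\mathcal D(\ell_m)\to0$ if and only if $N\to\infty$ and $\rho\to0$. The supremum is over all $w$ satisfying Assumption A.

(iii) Suppose $N\to\infty$, $\mu(R)=O(N)$, and $\rho\le n^{-\epsilon}$ for a fixed $\epsilon>0$. Then $\mathcal D(\ell_m)\ge c/(N\tau)$ for some $c>0$ and all large $n$.

**Remark 2 (Acyclic and cyclic subgraphs).** For a tree, $N\to\infty$ means $\rho\gg n^{-p/(p-1)}$, which is weaker than the condition of Matsushita and Otsu (2024). For a cycle it is their condition $n\rho\to\infty$. Denser subgraphs need more. If $R$ is the complete graph on four vertices and $\rho=n^{-0.7}$, then $n\rho\to\infty$ but $N\to0$. Hence the cyclic part of their theorem cannot be read as covering every graph that contains a cycle.

### 2.3. Smoothed Statistic

The discreteness terms can be removed by artificial Gaussian noise, a device used for network moments by Shao et al. (2022). Let $Z\sim N(0,1)$ be independent of the data, and define $\ell^{(h)}=(r+hZ)^2/(1+h^2)$.

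**Theorem 3.** Let Assumption A hold with $\rho\le\rho_0$, and put $\varepsilon_n=1/N+1/(n\tau)^2$. For every nonrandom $h\in[\varepsilon_n^{1/4},1]$,
$$\mathcal D(\ell^{(h)})\le C(R,K)\,\varepsilon_n .$$

The bound is always $O(1/N+\rho)$, and it is $O(1/N+1/n)$ in the nondegenerate case. If $N\to\infty$ and $\rho\to0$, any fixed $h\in(0,1]$ is eventually admissible. On the scale of $r$, smoothing widens the acceptance region by the factor $\sqrt{1+h^2}$.

### 2.4. Unbounded Graphons

For the limit alone, a moment condition can replace boundedness.

**Theorem 4.** Let (2) hold for a fixed positive $w$ with $\iint w^{2|R|}<\infty$, and let $\rho\to0$ and $N\to\infty$. Suppose that the models are nondegenerate, or that $\zeta=0$ for all $n$, or that $N=O(n)$. Then $\ell_m(\theta)\xrightarrow{d}\chi_1^2$.

## 3. Applications

### 3.1. Trees and Triangles

For a tree, $N=\min(n^2\rho,n^p\rho^{p-1})$. For a triangle, $N=\min(n^2\rho,n^3\rho^3)$. In nondegenerate models satisfying Assumption A, Theorems 1(ii) and 2(iii) give the following orders.

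| $R$ | Sparsity | $\mathcal D(\ell_m)$ |
|---|---|---|
| Tree | $n^{-p/(p-1)}\ll\rho\le n^{-1}$ | $\asymp(n^p\rho^{p-1})^{-1/2}$ |
| Tree | $n^{-1}\le\rho\le n^{-1/2}$ | $O(n^{-3/2}\rho^{-1})$, exact for an edge |
| Triangle | $n^{-1}\ll\rho\le n^{-2/3}$ | $\asymp(n\rho)^{-3/2}$ |
| Triangle | $n^{-2/3}\le\rho\le n^{-1/2}$ | $\asymp n^{-5/2}\rho^{-3}$ |
| Tree or triangle | $n^{-1/2}\le\rho\le n^{-\epsilon}$ | $O(n^{-1})$ |

Thus, for edges and triangles in these models with $\rho\le n^{-\epsilon}$, the error is $O(1/n)$ exactly when $\rho\sqrt n$ is bounded away from zero.

### 3.2. Specification Test

Consider the test that rejects $H_0:\theta=\theta^0$ when $\ell_m(\theta^0)$ exceeds the upper $\alpha$ quantile of $\chi_1^2$. By Theorem 1(i), its rejection probability is within $C(N^{-1/2}+\rho)$ of $\alpha$ for every null model satisfying Assumption A. This includes the Erdős–Rényi model and graphons that approach it at any speed, so no pretest for degeneracy is needed.

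## 4. Conclusion

Under Assumption A, the modified JEL statistic is uniformly valid over the whole sparse range above the threshold $N\to\infty$. In a broad part of that range, for nondegenerate graphons, it is as accurate as empirical likelihood for independent data.

Some questions remain. We have shown that the second term in (3) is sharp under the conditions of Theorem 2(iii), but we have not proved a matching lower bound for the first. Our rates require a bounded graphon, and we have treated only one moment at a time.

## Appendix: Proofs

Unless stated otherwise, constants and the word "bounded" refer to bounds that depend only on $R$, $K$, and fixed integers such as $k,l,m,q$. Put
$$\nu=N\wedge n,\qquad\delta=\frac1{\nu\tau},\qquad b=\frac1{N\tau},\qquad\sigma=b\sqrt N,\qquad X=\frac{\hat\theta-\theta}{\theta\tau}.$$
We write $\xi$ for the whole latent array, and $\mathbb E_*,\mathbb V_*$ for moments given $\xi_1,\dots,\xi_n$. For a pair of vertices $\alpha$, let $\pi_\alpha=\mathbb E_*A_\alpha\le K\rho$. Let $A_H=\prod_{\alpha\in H}A_\alpha$.

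### A.1. Decomposition and Proof of Proposition 1

Let $\mathcal F_U$ be generated by the $\xi_i$ and $\xi_{ij}$ with $i,j\in U$. Let $\mathbb E_i$ integrate out all variables whose index contains $i$. For $1\le|S|\le p$ and any $I\supseteq S$, define
$$f_S=\frac1{\theta\tau}\binom p{|S|}\binom n{|S|}^{-1}\sum_{U\subseteq S}(-1)^{|S\setminus U|}\,\mathbb E[Y_I\mid\mathcal F_U].$$
This is the usual ANOVA decomposition: $X=\sum_Sf_S$, and $\mathbb E_if_S=0$ for $i\in S$.

Integrating out an edge of a copy of $R$ gives a factor of at most $K\rho$. Hence
$$f_S=\frac1\tau\sum_H\frac{\omega_HA_H}{\mu(H)}.\tag{A1}$$
Here $H$ runs over graphs with vertex set $S$, possibly with isolated vertices, that are isomorphic to a subgraph of $R$. Each $\omega_H$ is a multilinear polynomial in the $A_\alpha$, $\alpha\subseteq S$, whose coefficients are bounded functions of $(\xi_i)_{i\in S}$.

With $\mu(\emptyset)=1$, counting vertices and edges gives
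$$\frac{\mu(H_0\cup\dots\cup H_m)}{\mu(H_0)\cdots\mu(H_m)}=\prod_{j=1}^m\frac1{\mu\big(H_j\cap(H_0\cup\dots\cup H_{j-1})\big)}.\tag{A2}$$
A subgraph of $R$ has $\mu=n$ if it has one vertex, and $\mu\ge N$ if it has more. In both cases $\mu\ge\nu$.

A *version* $f'_S$ of $f_S$ takes each argument either from $\xi$ or from one of countably many independent copies of $\xi$. A tuple $(S_1,\dots,S_m)$ is *connected* if its intersection graph is connected. It is *admissible* if, in addition, every vertex of its union lies in at least two of the sets.

**Lemma 1.** For $m\ge2$,
$$\sum_{\text{admissible}}\ \sup_{\text{versions}}\mathbb E|f'_{S_1}\cdots f'_{S_m}|\le C\tau^{-m}\nu^{2-m}(\zeta/n+1/N).$$

*Proof.* Expand the factors by (A1), and condition on all copies of the vertex variables. Keep one indicator for each edge of $\bigcup H_j$ and bound the others by one. Their product has conditional expectation at most $C\rho^{|\bigcup H_j|}$. There are boundedly many isomorphism types of tuples $(H_1,\dots,H_m)$, and each occurs at most $n^{v(\bigcup H_j)}$ times. So each type contributes at most $C\tau^{-m}$ times (A2), with $H_0=\emptyset$ and the $H_j$ in any order.

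Suppose that at most one $S_j$ is a singleton. A spanning tree of the intersection graph has at least two leaves, so some leaf is not a singleton. Put it last, and order the other sets so that each after the first meets an earlier one. All vertices of the last set are already covered. Thus (A2) is at most $\nu^{2-m}/N$.

Suppose that two of the sets are singletons. Leave these two factors unexpanded. They depend only on vertex variables, and the expected modulus of their product is at most $p^2\zeta/(n\tau)^2$. This gains a factor $C\zeta$. Removing a singleton keeps the tuple connected, because all its neighbors meet each other. Putting it last bounds (A2) by $\nu^{2-m}/n$. ∎

*Proof of Proposition 1.* Since $\sum_S\mathbb Ef_S^2=1$, Lemma 1 with $m=2$ gives the upper bound. The singletons give $\tau^2\ge p^2\zeta/n$.

Let $H_*$ attain the minimum defining $N$, and put $\Xi=\sum_H\prod_{\alpha\in H}(A_\alpha-\pi_\alpha)$, summed over all copies of $H_*$ on the $n$ vertices. Then $\mathbb E_*\Xi=0$ and $\mathbb E_*\Xi^2\le\sum_H\prod_{\alpha\in H}\pi_\alpha\le CN$.

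Let $1_{R'}$ indicate that a copy $R'$ of $R$ is present, and consider $\mathbb E_*[1_{R'}\prod_{\alpha\in H}(A_\alpha-\pi_\alpha)]$. It vanishes unless $H$ lies on the vertices of $R'$. If $H\subseteq R'$, which holds for at least one $H$, it equals $\mathbb E_*[1_{R'}]\prod_{\alpha\in H}(1-\pi_\alpha)$. Otherwise its modulus is at most $\mathbb E_*[1_{R'}]\max\pi_\alpha$, with the maximum over pairs of vertices of $R'$. Therefore
$$\mathbb E_*[1_{R'}\Xi]\ge\mathbb E_*[1_{R'}](1-C\max\pi_\alpha).\tag{A3}$$
For small $\rho_0$, averaging over $R'$ and applying the Cauchy–Schwarz inequality gives
$$\mathbb V_*(\hat\theta)\ge c\,(\mathbb E_*\hat\theta)^2/N.\tag{A4}$$
Taking expectations yields $\tau^2\ge c/N$. ∎

In Sections A.2–A.4 we assume that $\rho\le\rho_0$ and that $\delta$ is below a sufficiently small constant. Since $\zeta\le C$, Proposition 1 gives
$$\sigma\le C,\qquad\tau\le C\nu^{-1/2},\qquad\nu^{-1/2}\le C\delta.\tag{A5}$$
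In particular $n$ and $N$ are large. The bound in Lemma 1 becomes $C\delta^{m-2}$.

### A.2. Cluster Sums

A *cluster sum of order $l$* is a variable
$$G=\mathbb E\Big[\sum a\,f'_{S_1}\cdots f'_{S_l}\ \Big|\ \xi\Big].$$
The sum is over connected tuples, each occurring boundedly often, and the coefficients $a$ are real, nonrandom, and bounded. We call $F=\delta^{1-l}(G-\mathbb EG)$ a *standard variable*. It is *plain* if no independent copies are used. For example, $X$ and $X_s=\sum_{|S|=s}f_S$ are plain standard variables.

Let $\xi^{(i)}$ be $\xi$ with all variables whose index contains $i$ resampled. Put $\Delta_iF=F(\xi)-F(\xi^{(i)})$ and $\mathcal L=\sum_i(1-\mathbb E_i)$. Since $(\xi,\xi^{(i)})$ is exchangeable, every square integrable $g=g(\xi)$ satisfies
$$\mathbb E[g\,\mathcal LF]=\tfrac12\sum_i\mathbb E[\Delta_ig\,\Delta_iF].\tag{A6}$$

**Lemma 2.**

(a) A cluster sum of order $l$ has $|\mathbb EG|\le C\delta^{l-2}$, and a standard variable has $\|F\|_q\le C$ for every $q$. If $F$ is plain, its $k$th cumulant is $O(\delta^{k-2})$ for $k\ge2$.

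(b) Every standard $F$ equals $\mathcal LF^\circ$ for a standard $F^\circ$.

(c) For standard $F_1,\dots,F_k$ with $k\ge2$, there are a bounded constant $a$ and a standard $F$ such that
$$\sum_i\mathbb E[\Delta_iF_1\cdots\Delta_iF_k\mid\xi]=\delta^{k-2}(a+\delta F).$$

*Proof.* (a) Expand the $k$th cumulant of the sum inside the conditional expectation by multilinearity. A joint cumulant vanishes if the concatenated $kl$-tuple is disconnected, by independence. It also vanishes if some vertex lies in only one set, since every term of the moment-cumulant formula then has a zero factor. In the remaining case, each product of moments is the expectation of a product of versions, obtained by giving each block its own copies.

By Lemma 1, the cumulant is therefore $O(\delta^{kl-2})$, and it is zero if $kl=1$. After centering and multiplying by $\delta^{1-l}$, the cumulants of order $k\ge2$ are $O(\delta^{k-2})$. So all moments are bounded, and conditioning does not increase them.

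(b) A summand $G_0$ of $G$ involves a set $V$ of at most $lp$ vertices. The $\mathbb E_i$ are commuting projections, so $G_0-\mathbb EG_0$ is the image under $\mathcal L$ of
$$\sum_{\emptyset\ne U\subseteq V}\frac1{|U|}\prod_{i\in U}(1-\mathbb E_i)\prod_{i\in V\setminus U}\mathbb E_i\ G_0 .$$
Each $\mathbb E_i$ is realized by substituting fresh copies inside the conditional expectation. Summing over $G_0$ thus gives a cluster sum of order $l$.

(c) Let $F_j$ come from $G_j$, of order $l_j$, and put $l=\sum l_j$. Only summands that involve $i$ contribute to $\Delta_iG_j$. Use separate auxiliary copies for different $j$ and multiply out. The concatenated tuples are connected through $i$, and each arises for at most $lp$ values of $i$. So $\sum_i\mathbb E[\prod_j\Delta_iG_j\mid\xi]$ is a cluster sum of order $l$. Multiply it by $\delta^{k-l}$ and apply (a). ∎

### A.3. Expansion of the Statistic

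Put $B_i=B_{\{i\}}=(V_i-\hat\theta)/(n\theta\tau)$, and $B_U=M_U/(n\theta\tau)$ for $2\le|U|\le p$. Define $D$ by
$$1+D=\frac{\tilde\Gamma^2}{(n\theta\tau)^2}=\sum_U(-1)^{|U|-1}B_U^2 .$$
The next lemma is algebraic. It holds for every square integrable symmetric kernel, without the assumptions on $\rho$ and $\delta$.

**Lemma 3.** Let $B_i^0=\sum_{S\ni i}\frac{n-1}{n-|S|}f_S$. Then $B_i=B_i^0-n^{-1}\sum_jB_j^0$. With nonrandom $O(\cdot)$ terms,
$$1+D=\sum_{S\cap S'\ne\emptyset}\{1+O(n^{-1})\}f_Sf_{S'}+\sum_{s,s'}O(n^{-1})X_sX_{s'}.$$
Moreover, $(1-1/n)^2\,\mathbb EX^2\le\mathbb E\sum_iB_i^2\le\mathbb E\sum_UB_U^2\le C\,\mathbb EX^2$.

*Proof.* Apply the ANOVA decomposition to each $\hat\theta_{-J}$. This gives $B_U=\sum_Sc(S,U)f_S$, where
$$c(S,U)=\sum_{J\subseteq U\setminus S}(-1)^{|J|}\psi_{|S|}(|J|)-\frac{\mathbb I\{|U|=1\}}n,\qquad\psi_s(x)=\prod_{j=1}^{s-1}\frac{n-j}{n-j-x}.$$
The case $|U|=1$ is the formula for $B_i$. The $k$th differences of $\psi_s$ are $O(n^{-k})$, so
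$$c(S,U)=\mathbb I\{U\subseteq S\}+O(n^{-\max(1,|U\setminus S|)}).$$
There are $O(n^k)$ sets $U$ with $k$ vertices outside $S\cup S'$, and each has $c(S,U)c(S',U)=O(n^{-2k})$. Inclusion–exclusion over $U\subseteq S\cap S'$ now gives
$$\sum_U(-1)^{|U|-1}c(S,U)c(S',U)=\mathbb I\{S\cap S'\ne\emptyset\}+O(n^{-1}).$$
For disjoint sets this coefficient depends only on $(|S|,|S'|)$. Subtracting that value from all pairs of the same sizes gives the formula for $1+D$. The last claim follows from orthogonality, $\sum_Uc(S,U)^2\le C$, and $c(S,\{i\})=1-1/n$ for $i\in S$. ∎

Below, $\mathrm{poly}$ denotes a polynomial of bounded degree, with bounded nonrandom real coefficients, in boundedly many plain standard variables.

**Lemma 4.** There are polynomials $W_1,W_2$ of this kind, with $W_1$ homogeneous of degree two, and an event $\mathcal G$ with $\mathbb P(\mathcal G^c)=O(\delta^m)$ for every $m$, such that $W=X+\delta W_1+\delta^2W_2$ satisfies
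$$|r-W|\le\delta^2\quad\text{and}\quad|r-X|\le|X|/10\qquad\text{on }\mathcal G.$$

*Proof.* For each $k$, $\sum_i(B_i^0)^k$ is a plain cluster sum of order $k$. By Lemmas 2 and 3 and $1/n\le C\delta^2$,
$$D=\delta F_0+\delta^2\mathrm{poly},\qquad\sum B_i^2=a_2+\delta\,\mathrm{poly},$$
$$\sum B_i^3=\delta a_3+\delta^2\mathrm{poly},\qquad\sum B_i^4=\delta^2\mathrm{poly}.$$
Here $F_0$ is plain standard, $1\le a_2\le C$, and $|a_3|\le C$.

Fix a small $\epsilon_0>0$. Let $\mathcal G$ be the event that $X$ and the standard variables just used have modulus at most $\delta^{-\epsilon_0}$, and that $\max_i|B_i^0|\le\delta^{1-\epsilon_0}$. By Lemma 2(a), $\mathbb E\sum_i(B_i^0)^k\le C\delta^{k-2}$ for every even $k$, and all moments of standard variables are bounded. Markov's inequality gives $\mathbb P(\mathcal G^c)=O(\delta^m)$. Work on $\mathcal G$, and write $\tilde O(x)$ for $O(\delta^{-C\epsilon_0}x)$.

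Let $T=X/\sqrt{1+D}$, $z_i=B_i/(\sum_jB_j^2)^{1/2}$, and $\kappa_k=\sum_iz_i^k$. Then $\kappa_1=0$, $\kappa_2=1$, $\max|z_i|=\tilde O(\delta)$, and
$$\ell_m=2\sup_\lambda\sum_i\log\{1+\lambda(z_i+T/n)\}.\tag{A7}$$
If $T=0$, then $\ell_m=0$. Otherwise put $\lambda=Tx$. Uniformly for $x\in[0,2]$, Taylor's formula writes the objective as $T^2\{2x-x^2+\beta(x)+\tilde O(\delta^3)\}$, where
$$\beta(x)=\tfrac23\kappa_3Tx^3+T^2\{(2x^3-x^2)/n-\kappa_4x^4/2\}.$$
The coefficients of $\beta$ are $\tilde O(\delta)$. The objective is concave and is larger at $x=1$ than at $x=0$ or $x=2$, so its global maximum lies in $(0,2)$. Hence
$$\ell_m=T^2\{1+\beta(1)+\beta'(1)^2/4+\tilde O(\delta^3)\}.$$
Take the square root and expand the powers of $1+D$ and $\sum B_i^2$. This gives
$$r=X\big\{1+\delta\big(\tfrac13a_3a_2^{-3/2}X-\tfrac12F_0\big)+\delta^2\mathrm{poly}+\tilde O(\delta^3)\big\}.$$
Both claims follow when $\epsilon_0$ and $\delta$ are small. ∎

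### A.4. Characteristic Function

**Lemma 5.** There is $\epsilon_1\in(0,1/4)$ such that, for $|t|\le\delta^{-\epsilon_1}$,
$$\big|\operatorname{Re}\mathbb Ee^{\mathrm itW}-e^{-t^2/2}\big|\le C|t|(1+|t|)^C(\delta^2e^{-t^2/2}+\delta^3).\tag{A8}$$
For $1\le|t|\le1/\delta$ and every $m$,
$$|\mathbb Ee^{\mathrm itW}|\le C(1/|t|+\delta|t|)^m.\tag{A9}$$

*Proof.* Let $F,F_1,\dots,F_k$ be standard, let $\Phi=F_1\cdots F_k$, and let $\Phi_{-U}$ omit the factors indexed by $U$. Apply (A6) to $F=\mathcal LF^\circ$, using
$$\Delta_i(\Phi e^{\mathrm itX})=e^{\mathrm itX}\Big\{\Phi-e^{-\mathrm it\Delta_iX}\prod_j(F_j-\Delta_iF_j)\Big\}.$$
Expand the inner exponential to an even order $m$. By Lemma 2(c),
$$\mathbb E[F\Phi e^{\mathrm itX}]=\sum_{j,U}(\mathrm it)^j\delta^{j+|U|-1}\,\mathbb E[(a_{jU}+\delta F_{jU})\Phi_{-U}e^{\mathrm itX}]+O(\delta^m|t|^{m+1}).\tag{A10}$$
The sum is over $0\le j\le m$ and $U\subseteq\{1,\dots,k\}$ with $j+|U|\ge1$. The $a_{jU}$ are bounded real constants, and the $F_{jU}$ are standard.

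To justify the remainder, note that exchangeability bounds it by
$$|t|^{m+1}\,\mathbb E\Big[|\Phi|\sum_i\{(\Delta_iF^\circ)^{m+2}+(\Delta_iX)^{m+2}\}\Big],$$
to which Lemma 2 applies. Also, if $F=X$, then (A6) gives $a_{1\emptyset}=\mathbb EX^2=1$.

*Proof of (A8).* Apply (A10) with $m=4$ to a term $\delta^l(\mathrm it)^j\mathbb E[\Phi e^{\mathrm itX}]$ with $\deg\Phi\ge1$. Each resulting term has either a larger $l$, or the same $l$ and a smaller degree. The parity of $l+j+\deg\Phi$ is preserved. We discard terms with $l\ge3$, so the procedure ends after boundedly many steps. With $\varphi(t)=\mathbb Ee^{\mathrm itX}$, we obtain
$$\mathbb E[\Phi e^{\mathrm itX}]=\varphi(t)\sum_{l=0}^2\delta^l\,\Pi_l^\Phi(\mathrm it)+O(\delta^3(1+|t|)^C).\tag{A11}$$
Here $\Pi_l^\Phi$ is a real polynomial with bounded degree and coefficients, and it has the parity of $l+\deg\Phi$.

For $\Phi=X$ we have $\Pi_0^X(x)=x$. Then (A11) reads $\varphi'=\Psi'\varphi+O(\delta^3(1+|t|)^C)$, where
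$$\Psi(t)=-t^2/2+\delta\bar\Pi_1(\mathrm it)+\delta^2\bar\Pi_2(\mathrm it)$$
and $\bar\Pi_l$ is the primitive of $\Pi_l^X$ that vanishes at zero. In particular $\bar\Pi_1$ is odd. For small $\epsilon_1$, $\Psi(t)+t^2/2$ is bounded on $|t|\le\delta^{-\epsilon_1}$. Solving the differential equation there gives $\varphi=e^\Psi+O(\delta^3|t|(1+|t|)^C)$.

Now expand $e^{\mathrm it(W-X)}$ through order $\delta^2$ and use (A11). Up to an error bounded by the right side of (A8),
$$\mathbb Ee^{\mathrm itW}=e^{-t^2/2}\big[1+\delta\{\bar\Pi_1(\mathrm it)+\mathrm it\,\Pi_0^{W_1}(\mathrm it)\}\big].$$
Since $W_1$ is homogeneous of degree two, $\Pi_0^{W_1}$ is even. The term of order $\delta$ is thus purely imaginary.

*Proof of (A9).* We may take $m$ even. Put $F=X$ in (A10), and solve for the term $\mathrm it\,\mathbb E[\Phi e^{\mathrm itX}]$. Every other coefficient is $O(1+\delta t^2)$. So $\mathbb E[\Phi e^{\mathrm itX}]$ equals a sum of boundedly many expectations of the same form, with coefficients $O(1/|t|+\delta|t|)$, plus $O((\delta|t|)^m)$. After $m$ iterations,
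$$|\mathbb E[\Phi e^{\mathrm itX}]|\le C(1/|t|+\delta|t|)^m .$$
Finally, expand $e^{\mathrm it(W-X)}$ to order $m-1$. The expected remainder is $O((\delta|t|)^m)$. ∎

Higher frequencies are reached by resampling edges instead of vertices.

**Lemma 6.** There is $c_0\in(0,1)$ such that, if $u=\sigma|t|\ge2$ and $b|t|\le c_0$, then for every $m$,
$$|\mathbb Ee^{\mathrm itW}|\le C\min\{(1/u+b|t|)^m,\ u^{-1.8}\}+C\delta^m .$$

*Proof. Step 1: coefficients.* Given the vertex variables, a plain standard variable is a polynomial $F=c_\emptyset+\sum_Hc_HA_H$. The sum is over nonempty sets $H$ of boundedly many pairs. We claim that, for any set $H_0$ of boundedly many pairs,
$$\sum_H|c_H|\rho^{|H|}\le CNb,\qquad\sum_{H\cap H_0\ne\emptyset}|c_H|\rho^{|H\setminus H_0|}\le Cb.\tag{A12}$$

Insert (A1) into the cluster sum. A connected tuple $(H_1,\dots,H_l)$ produces boundedly many monomials $A_H$, each with coefficient at most $C\nu^{l-1}/\{\tau\prod\mu(H_j)\}$ in modulus. Each such $H$ contains the edges of $\bigcup H_j$, and each pair in $H$ lies within the vertex set of some $H_j$. Counting by isomorphism type and applying (A2) with $H_0=\emptyset$ gives the first bound, since $1/\tau=Nb$.

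If $H$ shares a pair with $H_0$, then some $H_j$ shares two vertices with $H_0$. Put that $H_j$ first, and count types with the vertices of $H_0$ held fixed. Now (A2) is at most $N^{-1}\nu^{1-l}$, which gives the second bound.

Call a tuple of sets of pairs *linked* if it is connected through shared pairs. Summing out its members one at a time with (A12) gives
$$\sum_{(H_1,\dots,H_k)\ \text{linked}}|c_{H_1}\cdots c_{H_k}|\,\rho^{|\bigcup H_j|}\le CNb^k.\tag{A13}$$

*Step 2: resampling.* Let $A'$ be a conditionally independent copy of $A$ given the vertex variables. Let $J$ contain each pair independently with probability $\eta$. Write $F^J$ for $F$ with $A_\alpha$ replaced by $A'_\alpha$ for $\alpha\in J$. Define
$$\nabla_\alpha F=F^{\{\alpha\}}-F,\qquad\Omega(F)=F^J-F-\sum_{\alpha\in J}\nabla_\alpha F.$$

Consider $F^J-F$, the sum $\sum_{\alpha\in J}\pm\nabla_\alpha F$ with any fixed signs, and $\Omega(F)$. Each has the form $\sum_Hc_H\vartheta_H$, where $\mathbb E_*\vartheta_H=0$, $\vartheta_H$ depends only on the variables attached to pairs in $H$, and
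$$|\vartheta_H|\le C\,\mathbb I\{|J\cap H|\ge j\}\prod_{\alpha\in H}\max(A_\alpha,A'_\alpha).$$
Here $j=1$ in the first two cases and $j=2$ in the third. Only linked tuples contribute to conditional cumulants. By (A13), the $k$th conditional cumulant is $O(\eta^jNb^k)$, so every $L^q$ norm is $O(b+\eta^{j/2}\sigma)$. Averaging over the signs and using Jensen's inequality also gives
$$\Big\|\Big\{\sum_{\alpha\in J}(\nabla_\alpha F)^2\Big\}^{1/2}\Big\|_q\le C(b+\eta^{1/2}\sigma).$$

For a polynomial in plain standard variables, apply Taylor's formula at their original values, followed by Hölder's inequality. In $\Omega$, the terms of order two and higher contribute $O(b^2+\eta\sigma^2)$, because $b\le\sigma\le C$. Using $\eta=1$ for the second bound below, we obtain
$$\|\Omega(W)\|_q\le C(b+\eta\sigma),\qquad\Big\|\Big\{\sum_\alpha(\nabla_\alpha\mathrm{poly})^2\Big\}^{1/2}\Big\|_q\le C\sigma.\tag{A14}$$

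For $q=2$ the term $b$ can be dropped. Expand $W$ in the products $\prod_{\alpha\in H}(A_\alpha-\pi_\alpha)$, which have bounded degree. Their images under $\Omega$ are conditionally orthogonal and vanish unless $|J\cap H|\ge2$. Hence $\mathbb E_*\Omega(W)^2\le C\eta^2\mathbb V_*(W)$. The Efron–Stein inequality $\mathbb V_*(W)\le\frac12\mathbb E_*\sum_\alpha(\nabla_\alpha W)^2$ and (A14) give
$$\|\Omega(W)\|_2\le C\eta\sigma.\tag{A15}$$

*Step 3: the linear part oscillates.* Put $\Lambda=\sum_\alpha\sin^2(t\nabla_\alpha W/2)$. We show that $\Lambda\ge cu^2$ outside an event of probability $O(\delta^m)$, for every $m$.

For $k=2,4$, let $\Sigma_k=\sum_\alpha(\nabla_\alpha X)^k$. By (A13), its $j$th conditional cumulant is $O(Nb^{jk})$ for every $j\ge1$. By Markov's inequality, (A5), Lemma 2(a), and (A14), the following all hold outside an event of probability $O(\delta^m)$:
$$|\Sigma_k-\mathbb E_*\Sigma_k|\le N^{3/4}b^k,\qquad\mathbb E_*\hat\theta\ge\theta/2,\qquad\sum_\alpha\{\nabla_\alpha(W-X)\}^2\le\delta\sigma^2 .$$
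When they hold, the Efron–Stein inequality and (A4) give $\mathbb E_*\Sigma_2\ge c\sigma^2$. Hence $\Sigma_2\ge c\sigma^2$ and $\Sigma_4\le C\sigma^2b^2$. Since $\sin^2(x/2)\ge x^2/4-x^4/48$, a small $c_0$ ensures
$$\sum_\alpha\sin^2(t\nabla_\alpha X/2)\ge cu^2 .$$
Replacing $X$ by $W$ changes the square root of this sum by at most $\sqrt\delta\,u/2$. This proves the claim.

*Step 4: averaging over $J$.* Let $\eta=u^{-1.9}\le1/2$, $\Omega=\Omega(W)$, and $\Theta=\prod_{\alpha\in J}e^{\mathrm it\nabla_\alpha W}$. Write $\mathbb E_J$ for the expectation over $J$ alone. Since $W^J$ has the same law as $W$,
$$|\mathbb Ee^{\mathrm itW}|\le\mathbb E\big|\mathbb E_J[\Theta e^{\mathrm it\Omega}]\big| .$$
As a function of the indicators $\mathbb I\{\alpha\in J\}$, $\Omega$ is a polynomial of bounded degree. Also, $\Theta$ is a product of independent factors with modulus one and variances $v_\alpha=4\eta(1-\eta)\sin^2(t\nabla_\alpha W/2)$. The projection of $\Theta$ onto polynomials of degree at most $d$ has squared norm
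$$\sum_{|H|\le d}\ \prod_{\alpha\in H}v_\alpha\prod_{\alpha\notin H}(1-v_\alpha)\le2^d\prod_\alpha(1-v_\alpha/2)\le2^de^{-\eta\Lambda}.$$
Expand $e^{\mathrm it\Omega}$ to order $k-1$ and apply the Cauchy–Schwarz inequality:
$$|\mathbb Ee^{\mathrm itW}|\le\mathbb E|t\Omega|^k+C\sum_{j<k}\|(t\Omega)^j\|_2\,(\mathbb Ee^{-\eta\Lambda})^{1/2}.$$
By (A14), $\|t\Omega\|_q\le C(b|t|+u^{-0.9})\le C$. By Step 3, the second term is $O(e^{-cu^{0.1}}+\delta^m)$. Taking $k=2m$ gives the first bound in the lemma. Taking $k=2$ and using (A15) gives the second. ∎

### A.5. Proofs of the Theorems

*Proof of Theorem 1.* The bound (3) is trivial if $N/n^2$ exceeds a fixed constant. So we may assume that $N/n^2$ is small, which implies $\rho\le\rho_0$. Since $\tau\le C\nu^{-1/2}$, (3) is also trivial if $N$ is bounded. We may thus assume that $\gamma=\delta/\sigma=\sqrt N/\nu$ is small, and then $\delta\le C\gamma$ is small too. Note that $\gamma^2\le1/N+N/n^2$. Also $b\ge c\sqrt\nu/N\ge cN^{-3/4}$, because $\nu\ge\sqrt N$.

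Apply Esseen's smoothing inequality (Feller 1971, sec. XVI.3) to $W$ multiplied by an independent random sign. Together with Lemma 4, it gives, for any $t_*>0$,
$$\mathcal D(\ell_m)\le C\int_0^{t_*}\big|\operatorname{Re}\mathbb Ee^{\mathrm itW}-e^{-t^2/2}\big|\frac{dt}t+\frac C{t_*}+C\delta^2 .\tag{A16}$$
Take $t_*=\min(c_0/b,\delta^{-2})$, $t_1=(\delta\sigma)^{-1/2}$, and $t_2=N^{-0.05}/b$. Then $\delta t_1=\gamma^{1/2}$, $\sigma t_1=\gamma^{-1/2}\le N^{1/4}$, and $\sigma t_2=N^{0.45}$.

Split the integral into the following ranges, each intersected with $[0,t_*]$. Beyond the first range, the term $e^{-t^2/2}$ and the term $\delta^m$ in Lemma 6 contribute $O(\delta^2)$ for large $m$.

- On $[0,\delta^{-\epsilon_1}]$, (A8) gives $O(\delta^2)$, after decreasing $\epsilon_1$ if necessary.
- On $[\delta^{-\epsilon_1},t_1]$, (A9) gives $O(\delta^{m\epsilon_1}+\gamma^{m/2})$.
- On $[t_1,t_2]$, the first bound in Lemma 6 gives $O(\gamma^{m/2}+N^{-m/20})$.
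- Above $t_2$, the second bound in Lemma 6 gives $O(N^{-0.81})=O(b)$.

For large $m$, the total is $O(\delta^2+b+(N/n^2)^k)$. Since $\delta^2\le(n\tau)^{-2}+b^2$, this proves (3). Part (i) is trivial for $\rho>\rho_0$, and otherwise follows from $\tau^2\ge c/N$ and $N\le n^2\rho$. Part (ii) follows from Proposition 1 on taking $k\ge1/\epsilon$. ∎

*Proof of Theorem 2.* (i) Suppose $N$ is bounded along a subsequence. Then $\rho\to0$ along it. Decreasing events of independent variables are positively correlated (Harris's inequality; see Janson, Łuczak, and Ruciński 2000, sec. 2.2). Applying this given the vertex variables, the graph contains no copy of $H_*$ with probability at least
$$\{1-(K\rho)^{|H_*|}\}^{n^{v(H_*)}}\ge c>0 .$$
On that event every $Y_I$ is zero and $\ell_m=\infty$. Assigning any other fixed value would create an atom of mass at least $c$.

(ii) Sufficiency is Theorem 1(i). The graphon $w\equiv1/2$ belongs to the class, so $N\to\infty$ is necessary by part (i). Now suppose that $\rho$ is bounded away from zero along a subsequence, and let constants depend on this bound. We use a rare-contamination argument in the spirit of Bahadur and Savage (1956).

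Let $\theta_0$ be the moment for $w\equiv1/2$. In this model $\zeta=0$, so $\tau\le C/n$ by Lemma 1. Lemma 3 gives $\mathbb EB_i^2\asymp1/n$ and $\mathbb E|\tilde\Gamma^2|\le C\theta_0^2$. Polynomials of bounded degree in independent Bernoulli variables, with means bounded away from 0 and 1, satisfy $\|\cdot\|_4\le C\|\cdot\|_2$ (O'Donnell 2014, chap. 10). Hence $\mathbb EB_i^4\le C/n^2$ and $\mathbb E(\sum B_i^2)^2\le C$.

By the Paley–Zygmund inequality, $\sum B_i^2\ge1/4$ with probability bounded away from zero. Markov's inequality then gives $c_1,C_1>0$ such that, for large $n$, with probability at least $c_1$,
$$\max|z_i|\le n^{-1/8},\qquad|\hat\theta-\theta_0|\le C_1\theta_0/n,\qquad|\tilde\Gamma^2|\le C_1^2\theta_0^2.\tag{A17}$$

For fixed $a>C_1$, let $w_a(x,y)=\frac12\mathbb I\{x\wedge y>a/n\}$. Its moment is $\theta_a=(1-a/n)^p\theta_0$, and it belongs to the class for large $n$. On (A17), either $\ell_m(\theta_a)=\infty$, or
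$$T=n(\hat\theta-\theta_a)/\tilde\Gamma\ge\lambda_a:=a/C_1-1 .$$
In the latter case, taking $\lambda=\lambda_a$ in (A7) gives $\ell_m(\theta_a)\ge\lambda_a^2-o(1)$.

Under $w_a$, all latent positions exceed $a/n$ with probability tending to $e^{-a}$. Given this event, the graph has the same law as under $w\equiv1/2$. So, under $w_a$ and along the subsequence,
$$\liminf\mathbb P\{\ell_m(\theta_a)>\lambda_a^2/2\}\ge c_1e^{-a}.$$
For large $a$ this exceeds $\mathbb P\{\chi_1^2>\lambda_a^2/2\}$, so the convergence is not uniform.

(iii) The subgraph count is an integer, with standard deviation $s_n\asymp\mu(R)\tau\asymp1/b$. Thus $s_n|X|$ can take at most one value below $1/2$. By Lemma 4, there is a nonrandom choice between the intervals $[0.1,0.2]$ and $[0.3,0.4]$ that $s_n|r|$ avoids on $\mathcal G$. The variable $s_n|Z|$ falls in either interval with probability at least $cb$. Hence $2\mathcal D(\ell_m)\ge cb-O(\delta^m)$.

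Since $\rho\le n^{-\epsilon}$ and $N\le n^2$, we have $\delta\le C\gamma\le CN^{-c}$. Therefore $\delta^m=o(b)$ for large $m$. ∎

*Proof of Theorem 3.* By Proposition 1 and (A5), $\varepsilon_n\asymp\delta^2$. So we may assume that $\delta$ is small, and we have $h\ge c\delta^{1/2}$. Compare $W+hZ$ with $N(0,1+h^2)$ as in (A16), taking $t_*=\delta^{-2}$. The integrand gains the factor $e^{-h^2t^2/2}$. Use (A8) up to $\delta^{-\epsilon_1}$, and (A9) from there to $\delta^{-3/4}$. Beyond that point the new factor is at most $\exp(-c\delta^{-1/2})$. The total is $O(\delta^2)$. ∎

*Proof of Theorem 4.* Constants may now depend on $w$ and on the bounds in the hypothesis. Dominated convergence gives $\theta\asymp\rho^{|R|}$. Taking expectations in (A3), it also gives $\mathbb E[\hat\theta\,\Xi]\ge\theta-o(\rho^{|R|})$. Hölder's inequality gives $\mathbb E\Xi^2\le CN$. Hence $\tau^2\ge c/N$ and $\delta\to0$. In the first and third cases of the theorem, we also have $\tau^2\ge c/n$.

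Let $Y_I^L=Y_I\,\mathbb I\{w(\xi_i,\xi_j)\le L\text{ for all distinct }i,j\in I\}$. Define $f_S^L$ from this kernel with the original normalization $\theta\tau$. In the case $\zeta=0$, replace its singleton terms by zero. Build $X^L$, $B_U^L$, and $D^L$ from the $f_S^L$.

Every product of at most $2|R|$ factors $w(\xi_i,\xi_j)$, $i\ne j$, is integrable. Jensen's inequality and dominated convergence therefore give
$$\mathbb E\big(\mathbb E[Y_I-Y_I^L\mid\mathcal F_S]\big)^2\le\epsilon_L\max_H\rho^{2|R|-|H|}.$$
The maximum is over subgraphs of $R$ with $|S|$ vertices, and $\epsilon_L\to0$ as $L\to\infty$, uniformly in $n$. So the terms of each order contribute at most $C\epsilon_L/(N\tau^2)$ to $\mathbb E(X-X^L)^2$ when $|S|\ge2$. The singletons contribute at most $C\epsilon_L/(n\tau^2)$, and nothing in the case $\zeta=0$. By Lemma 3,
$$\mathbb E(X-X^L)^2+\mathbb E\sum_U(B_U-B_U^L)^2\le C\epsilon_L .\tag{A18}$$

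Fix $L$. The proofs of Lemmas 1 and 2(a) apply to the $f_S^L$, with $A_{ij}\mathbb I\{w(\xi_i,\xi_j)\le L\}$ in the products $A_H$ and with constants depending on $L$. Let $v_L=\mathbb V(X^L)=1+O(\epsilon_L^{1/2})$. The cumulants of $X^L$ of order three and higher tend to zero. By Lemmas 2(a) and 3,
$$1+D^L=v_L+o_p(1),\qquad\sum_i(B_i^L)^2\ge v_L-o_p(1),\qquad\max_i|B_i^L|=o_p(1).$$

Letting $n\to\infty$ and then $L\to\infty$, (A18) yields $X\xrightarrow{d}N(0,1)$, $D=o_p(1)$, and $\max|z_i|=o_p(1)$. A second-order expansion of (A7), with the concavity argument of Lemma 4, gives $\ell_m=T^2+o_p(1)\xrightarrow{d}\chi_1^2$. ∎
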